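# LDPC Codes Beyond Average Universal Hashing

Claude

*Autonomous unpublished manuscript*

***Abstract*—Hashing-based algorithms for discrete integration query an optimization oracle under random parity constraints, and short constraints make the queries cheaper. Asteris and Dimakis proved that $m=\Theta(n)$ independent parities of logarithmic degree form an Average Universal (AU) hash family on $n$ variables. This guarantee and its later refinements bound the variance of the size of one bucket.**

We prove two stronger kinds of guarantee for the same ensemble, at lower density, and find the exact threshold for each. Above the first threshold, the part of any set of size $O(2^m)$ that lands in a bucket has asymptotically the same distribution as under dense parities. Above the second, any set of size at least $2^{m+o(n)}$ is split almost evenly among *all* $2^m$ buckets. We also determine the optimal degree for the latter property over all linear hash families.

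## I. Introduction

Many tasks in probabilistic inference amount to summing a weight function over $\{0,1\}^n$. Ermon *et al.* [1] approximate such sums by adding random parity constraints to the model and asking an oracle for the heaviest surviving configuration. Since solvers handle long parities poorly, they later introduced Average Universal (AU) hashing [2], a second moment condition that sparse parities can meet.

Asteris and Dimakis [3] analyzed $m=\alpha n$ parities that include each variable independently with probability $p=c\ln n/n$. With $\delta=H^{-1}(\alpha)$, their main theorem states that $c=2/(\delta\ln 2)$ gives an $(\epsilon,2^m)$-AU family for every $\epsilon>2/2^m$. Zhao *et al.* [4] showed independently that logarithmic degree is necessary and sufficient for this ensemble. Bogdanov and Guo [5] had obtained related bounds, tight up to constant factors, for randomness extraction. Achlioptas and Theodoropoulos [6] treated regular LDPC ensembles, and Meel and Akshay [7] sharpened the variance bounds using isoperimetry. All these guarantees rest on collisions of pairs. Pairs do not determine the distribution of a bucket, and even exact universality allows some buckets to be exponentially overloaded [9, Sec. 2.1].

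Much more is known for dense matrices. Following Alon *et al.* [8], Dhar and Dvir [9] proved that a uniformly random linear map gives every bucket nearly its share of any sufficiently large set. The optimal entropy loss, $\log_2 m+O(1)$, was reached by Lund [11]; see also [10]. These proofs use the fact that the kernel is a uniformly random subspace, which fails for sparse matrices.

In a related direction, LDPC codes are known to inherit local properties of random linear codes up to a small gap in rate [12], [13]. Christ and Gunn [14] showed that a few uniformly random codewords of a logarithmic degree code are statistically close to uniform. Counting takes place at zero rate gap, however, and concerns the exponentially rare solutions of the parities that lie in a prescribed set.

**Our Contributions** Our first contribution is a pair of sharp thresholds for the ensemble of [3] (Theorem 2):
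$$c_1=\frac{1}{4\delta(1-\delta)}\;<\;c_2=\frac1{2\delta}.$$
For $c>c_1$, the answer of the oracle has asymptotically the same distribution under sparse and dense parities. For $c>c_2$, all buckets are balanced simultaneously at entropy loss $o(n)$, and we find the exact exponent of the error. Each property fails below its threshold. At $\alpha=1/2$ we have $c_1\approx2.55$ and $c_2\approx4.54$, while [3] uses $c\approx26.2$ for the AU property alone. The theorem of [3] follows as a by-product.

Our second contribution is a criterion for balancing all buckets that applies to any ensemble with i.i.d. rows (Theorem 1). With it we show that the optimal degree over all linear families is $(1+o(1))\ln n/\ln\frac1{1-2\delta}$ (Theorem 3).

The results are asymptotic, and our entropy loss for two-sided balance, $n/(\ln n)^{1/5}$, is far larger than that of dense matrices. We close this gap for the lower bound on bucket sizes, using a modified ensemble of logarithmic degree (Theorem 4). For the upper bound we leave it open.

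## II. Preliminaries

Throughout, $m/n\to\alpha\in(0,1)$, and asymptotic estimates are uniform in the set $S\subseteq\mathbb F_2^n$ being hashed. We write $|v|$ for Hamming weight and $H$ for entropy in bits, and set
$$\delta=H^{-1}(\alpha)\in(0,1/2),\qquad \rho=1-2\delta .$$
Thus $c_1=1/(1-\rho^2)$ and $c_2=1/(1-\rho)$.

A *linear hash family* is a random map $h(x)=Ax+b$, where $A\in\mathbb F_2^{m\times n}$, and $b\in\mathbb F_2^m$ is uniform and independent of $A$. In the family $\mathcal H_{(p)}$ the entries of $A$ are i.i.d. $\mathrm{Bern}(p)$. We call $\mathcal H_{(1/2)}$ the *dense* family.

**Def. 1** (Average Universality [2]). *A linear family is $(\epsilon,q)$-AU if, for all $y,y'$ and all $S$ of size $q$,*
$$\sum_{x\ne x'\in S}\mathbb P\big(h(x)=y,\ h(x')=y'\big)\le q(q-1)\,\epsilon/2^m .$$

We study two finer measures of quality. The first concerns all buckets at once. The shift $b$ only relabels the buckets and plays no role in it.

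**Def. 2** (Imbalance). *Let $F_S(y)=2^m|\{x\in S:Ax=y\}|/|S|$ and $\Delta(S)=\max_y|F_S(y)-1|$. The imbalance of a family at entropy loss $\ell$ is*
$$D_\ell=\max_{|S|\ge2^{m+\ell}}\mathbb E\min\{1,\Delta(S)\}.$$

The second concerns the entire contents of one bucket.

**Def. 3** (Distance to dense hashing). *Let $h_*$ be drawn from the dense family, and let $d_{\rm TV}$ be the total variation distance between the laws of two random sets. For an integer $1\le\lambda\le 2^{n-m}$,*
$$T_\lambda=\max_{|S|\le\lambda2^m}d_{\rm TV}\big(S\cap h^{-1}(0),\ S\cap h_*^{-1}(0)\big).$$

Although $T_\lambda$ refers to sets of limited size, it controls optimization queries on arbitrary models.

**Proposition II.1.** *Order $\mathbb F_2^n$ by any weight function, with a fixed rule for ties, and let $j<\lambda$. The lists of the $j$ heaviest points of $h^{-1}(0)$ and of $h_*^{-1}(0)$ are within total variation distance $T_\lambda+\lambda/(\lambda-j)^2$.*

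*Proof.* Let $S$ consist of the $\lambda2^m$ heaviest points. Couple $h$ and $h_*$ so that their buckets agree on $S$ except with probability at most $T_\lambda$. By pairwise independence, $|S\cap h_*^{-1}(0)|$ has mean $\lambda$ and variance at most $\lambda$. It is therefore below $j$ with probability at most $\lambda/(\lambda-j)^2$. Outside these two events the lists coincide. □

## III. Dual Codewords and Bucket Sizes

Let the rows of $A$ be independent copies of a random vector $a$, and define
$$\omega(v)=\big|\mathbb E(-1)^{a\cdot v}\big|,\qquad W(t)=\sum_{v\in\mathbb F_2^n}\omega(v)^t .$$
We show that when $W$ is small, all bucket sizes are governed by the dual codewords that are sums of few rows.

Fix $\ell\ge2$ and a set $S$ with $|S|\ge2^{m+\ell}$. Put
$$\sigma=\lceil16n/\ell\rceil,\qquad k=2\sigma^2,\qquad t=\lfloor m/(4k^2)\rfloor,\tag{1}$$
and assume that
$$t\ge1,\qquad W(t)\le2^{\ell/2}.\tag{2}$$
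Let $\varphi(z)=\mathbb E_{x\in S}(-1)^{z\cdot x}$. Fourier inversion gives $F_S(y)=\sum_{u\in\mathbb F_2^m}(-1)^{u\cdot y}\varphi(A^\top u)$, and so
$$\Delta(S)\le\sum_{0<|u|<t}|\varphi(A^\top u)|+\max_y|G(y)|,\qquad G(y)=\sum_{|u|\ge t}(-1)^{u\cdot y}\varphi(A^\top u).\tag{3}$$

A tail bound for each $y$ followed by a union bound cannot control $G$ when $\ell\ll m$. If $S$ is a subspace, even a dense matrix leaves half the buckets empty with probability of order $2^{-\ell}$. We instead split $\sum_yG(y)^k$ into two parts and bound them by different means. Grouping the terms of a moment by rank is familiar for dense codes [15]; sparse codes require a robust notion of rank.

For a binary $m\times j$ matrix $U$ with columns $u_1,\dots,u_j$, let $\Phi(U)=\prod_i\varphi(A^\top u_i)$. Let $\mathrm{rk}(U)$ be the largest $s$ for which there are $t$ disjoint sets of $s$ row indices, each indexing linearly independent rows. Appending columns cannot decrease $\mathrm{rk}$.

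**Lemma III.1.** *If $\mathrm{rk}(U)=s$, then $|\mathbb E\,\Phi(U)|\le 2^{-s(m+\ell/2)}$.*

*Proof.* Let $X$ be a $j\times n$ matrix whose rows are independent uniform points of $S$. Writing $a_i$ and $U_i$ for the rows of $A$ and $U$, we have $\Phi(U)=\mathbb E_X\prod_{i=1}^m(-1)^{a_i\cdot(U_iX)}$. Let $J_1,\dots,J_t$ be the index sets witnessing the rank. Independence of the rows, the bound $\omega\le1$ and the AM–GM inequality give
$$|\mathbb E\,\Phi(U)|\le\mathbb E_X\prod_{i=1}^m\omega(U_iX)\le\frac1t\sum_{e=1}^t\mathbb E_X\prod_{i\in J_e}\omega(U_iX)^t .$$
The rows indexed by $J_e$ contain an invertible $s\times s$ submatrix. Once the other rows of $X$ are fixed, the tuple $(U_iX)_{i\in J_e}$ determines the corresponding $s$ rows of $X$. Hence this tuple takes each value with probability at most $|S|^{-s}$. Each expectation on the right is then at most $(W(t)/|S|)^s$, and (2) applies. □

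**Lemma III.2.** *For $j\le2k$, at most $2^{(s+2)m}$ binary $m\times j$ matrices satisfy $\mathrm{rk}(U)\le s$.*

*Proof.* We may assume $s<j$. Take a maximal collection of disjoint sets of $s+1$ independent rows. It has at most $t-1$ members, and the remaining rows span a space of dimension at most $s$.

There are at most $2^m$ choices for the positions of the collected rows and $2^{(t-1)j^2}$ for their entries. For the remaining rows there are at most $2^{sj}$ choices of $s$ spanning vectors and $2^{sm}$ choices of coefficients. The product is at most $2^{m+tj^2+sm}$, and $tj^2\le m$. □

First apply Lemma III.1 to the matrix $[u\ u]$, which has $\mathrm{rk}=1$ when $|u|\ge t$. This gives $\mathbb E\sum_{|u|\ge t}\varphi(A^\top u)^2\le2^{-\ell/2}$. Thus, except with probability $2^{-\ell/4}$,
$$\max_{|u|\ge t}|\varphi(A^\top u)|\le2^{-\ell/8}.\tag{4}$$

Next, orthogonality of characters gives
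$$\sum_yG(y)^k=2^m\sum_U\Phi(U)=2^m(Z_{\rm low}+Z_{\rm high}).\tag{5}$$
Here $U$ ranges over the $m\times k$ matrices whose columns have weight at least $t$ and sum to zero. The part $Z_{\rm low}$ collects those with $\mathrm{rk}(U)<\sigma$, and $Z_{\rm high}$ collects the rest.

There are few matrices of low rank. Since $k\ell/8\ge4\sigma n$, Lemma III.2 shows that under (4),
$$|Z_{\rm low}|\le2^{(\sigma+1)n-k\ell/8}\le2^{-2n}.$$
For high rank we use the second moment. Every term of $Z_{\rm high}^2$ has the form $\Phi([U\ U'])$ with $\mathrm{rk}([U\ U'])\ge\sigma$. By the two lemmas,
$$\mathbb E Z_{\rm high}^2\le\sum_{s\ge\sigma}2^{(s+2)m}\,2^{-s(m+\ell/2)}\le2^{2m+1-\sigma\ell/2}\le2^{1-6n}.$$
So $|Z_{\rm high}|\le2^{-2n}$ except with probability $2^{1-2n}$.

Since $k$ is even, (5) now yields $\max_y|G(y)|^k\le2^{m+1-2n}\le2^{-n}$. Together with (3), this proves the following criterion.

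**Theorem 1.** *Let $A$ have i.i.d. rows, let $\ell\ge2$, and suppose the parameters (1) satisfy (2). For every $S$ with $|S|\ge2^{m+\ell}$, with probability at least $1-2^{-\ell/4}-2^{1-2n}$,*
$$\Delta(S)\le2^{-n/k}+\sum_{0<|u|<t}|\varphi(A^\top u)| .$$

## IV. Sharp Thresholds for Logarithmic Degree Parities

We now return to the ensemble of [3] and state the main result.

**Theorem 2.** *Consider $\mathcal H_{(p)}$ with $p=c\ln n/n$, for a constant $c>0$.*

*(a) (All buckets.) Let $\ell=n/(\ln n)^{1/5}$. If $c>c_2$, then*
$$D_\ell=n^{1-c/c_2+o(1)}.$$
*If $c<c_2$, then $D_\ell\to1$.*

*(b) (One bucket.) Let $\lambda=o(\log n)$. If $c>c_1$, then*
$$T_\lambda\le n^{1-c/c_1+o(1)},$$
*and the family is $(\epsilon,2^m)$-AU with $\epsilon=(1+n^{1-c/c_1+o(1)})/2^m$. If $c<c_1$, then $T_1\ge1/2-o(1)$.*

By Proposition II.1, when $c>c_1$ the $j$ best solutions of any optimization query have asymptotically the same law under sparse and dense parities, for every $j=o(\log n)$.

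The proof occupies the rest of this section. Put $\theta=1-2p$ and define $d$ by $\theta=e^{-2d/n}$, so that $d=(c+o(1))\ln n$. A row satisfies $\mathbb E(-1)^{a\cdot v}=\theta^{|v|}$. A vector of weight $w$ is therefore a codeword with probability $r(w)=\big((1+\theta^w)/2\big)^m$.

We need two lemmas. The first says that random points of a large set are typically no closer than those of a Hamming sphere of the same size. It is known in substance [16], [17], and we include a proof of the form we use. Write $\langle x,x'\rangle=1-2|x+x'|/n$.

**Lemma IV.1.** *For every $\rho'\in(\rho,1)$ there is $\zeta>0$ such that the following holds for large $n$. If $x,x'$ are independent and neither takes any value with probability above $2^{-m}$, then*
$$\mathbb P\big(|\langle x,x'\rangle|>\rho'^2\big)\le2^{-\zeta n}.$$

*Proof.* See Appendix A-A. □

The second refines the estimate for low-weight codewords in [3]. Let $\eta=H^{-1}(\alpha/2)$.

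**Lemma IV.2.** *If $c>c_1$, then $L:=\sum_{1\le w\le\eta n}\binom nw r(w)\,\theta^{-w}\le n^{1-c/c_1+o(1)}$.*

*Proof.* See Appendix A-B. □

*Upper bound on $D_\ell$:* Let $c>c_2$, and fix $\rho'>\rho$ with $c(1-\rho')>1$. In (1) we have $k=\Theta((\ln n)^{2/5})$ and $t=\Theta(n/(\ln n)^{4/5})$. Hence
$$W(t)=(1+e^{-2dt/n})^n\le\exp\big(n\,e^{-\Omega((\ln n)^{1/5})}\big)=2^{o(\ell)},\tag{6}$$
and Theorem 1 applies.

Let $z$ be a sum of $N$ independent uniformly random unit vectors. For independent uniform $x,x'\in S$, Lemma IV.1 gives $\mathbb E\varphi(z)^2=\mathbb E\langle x,x'\rangle^N\le\rho'^{2N}+2^{-\zeta n}$. Therefore
$$\mathbb E|\varphi(z)|\le\rho'^N+2^{-\zeta n/2}.\tag{7}$$
The vector $A^\top u$ has the law of such a sum with $N\sim\mathrm{Poisson}(d|u|)$, because in both cases the coordinates are independent with bias $\theta^{|u|}$. Averaging (7) over $N$,
$$\mathbb E|\varphi(A^\top u)|\le e^{-(1-\rho')d|u|}+2^{-\zeta n/2}.$$
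Only $2^{o(n)}$ vectors $u$ have weight below $t$. Theorem 1 thus gives
$$D_\ell\le\big(1+e^{-(1-\rho')d}\big)^m-1+n^{-\omega(1)}=n^{1-c(1-\rho')+o(1)}.$$
Letting $\rho'\downarrow\rho$ proves the upper bound.

*Lower bound on $D_\ell$:* Let $S_0$ be the Hamming sphere about $0$ of least radius $w_0$ that has at least $2^{m+\ell}$ points. Then $w_0=(\delta+o(1))n$. For the all-ones vector $\mathbf 1$ we have $\mathbb EF_{S_0}(\mathbf 1)=(1-\theta^{w_0})^m$. Since $\min\{1,\Delta(S_0)\}\ge1-F_{S_0}(\mathbf 1)$,
$$D_\ell\ge1-\exp(-m\theta^{w_0})=1-\exp\big(-n^{1-c/c_2+o(1)}\big).$$
This completes part (a) on both sides of the threshold.

*Upper bound on $T_\lambda$:* Let $c>c_1$, fix $\rho'>\rho$ with $c(1-\rho'^2)>1$, and set $w_\star=(1-\rho'^2)n/2$. Then
$$m\theta^{w_\star}=n^{1-c(1-\rho'^2)+o(1)}.\tag{8}$$
Enlarging $S$ cannot decrease the distance in Def. 3, so we assume $|S|=\lambda2^m$. Set $K=\big\lceil\ln n/\sqrt{\ln((\ln n)/\lambda)}\,\big\rceil$. Because $(\ln n)/\lambda\to\infty$,
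$$2^K=n^{o(1)},\qquad(2e\lambda/K)^K=n^{-\omega(1)}.\tag{9}$$

Define the *spread* of a tuple $(x_1,\dots,x_j)$ as the least weight of $\sum_{i\in J}x_i$ over nonempty $J\subseteq[j]$ of even size; it is infinite for $j=1$. Consider one parity $f(x)=a\cdot x+b$, either sparse or dense. For a tuple of spread $w$ and any $z\in\mathbb F_2^j$, Fourier inversion gives
$$\big|2^j\,\mathbb P\big(f(x_i)=z_i\text{ for all }i\big)-1\big|\le(2^{j-1}-1)\,\theta^{w}.\tag{10}$$
Sets $J$ of odd size do not contribute, because $b$ is uniform.

We use a hybrid argument, replacing sparse parities by dense ones one at a time. At step $i$, the other $m-1$ parities consist of $i-1$ dense and $m-i$ sparse ones. Let $B_i$ be the set of points of $S$ on which these all vanish. There are three bad events at this step.

*Event I: the other $m-1$ rows have a nonzero codeword of weight at most $\eta n$.* A given vector of weight $w\ge1$ is such a codeword with probability
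$$2^{-(i-1)}\Big(\frac{1+\theta^w}2\Big)^{m-i}=2r(w)(1+\theta^w)^{-i}.$$
Since $\sum_{i\ge1}(1+\theta^w)^{-i}=\theta^{-w}$, the probabilities of Event I, summed over all $m$ steps, total at most $2L$.

*Event II: $B_i$ contains a tuple of length at most $K$ with spread in $(\eta n,w_\star)$.* By Lemma IV.1 and a union bound over $J$, at most a fraction $2^{j-\zeta n}$ of $S^j$ has spread below $w_\star$. By (10), the event has probability at most
$$\sum_{j\le K}|S|^j\,2^{j-\zeta n}\,2^{-j(m-1)}\big(1+2^K\theta^{\eta n}\big)^m\le K(4\lambda)^K\,2^{-\zeta n}\exp\big(m2^K\theta^{\eta n}\big).$$
This is $2^{-\zeta n+o(n)}$, since $2^K\theta^{\eta n}=n^{-\Omega(1)}$.

*Event III: $B_i$ contains $K$ points with spread at least $w_\star$.* By (8)–(10), this has probability at most
$$\frac{|S|^K}{K!}\,2^{-K(m-1)}\big(1+2^K\theta^{w_\star}\big)^m\le2\,(2e\lambda/K)^K=n^{-\omega(1)}.$$

Suppose none of the three events occurs. The even sums of an affinely independent tuple in $B_i$ are nonzero codewords, so its spread exceeds $\eta n$. If its length is at most $K$, its spread is then at least $w_\star$. It follows that $B_i$ is empty or has an affine basis of fewer than $K$ points, with spread at least $w_\star$.

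The values of the $i$th parity on this basis determine its values on $B_i$. By (10), their laws for a sparse and a dense parity are within distance $2^K\theta^{w_\star}$. Summing over the steps,
$$T_\lambda\le2L+m2^K\theta^{w_\star}+n^{-\omega(1)}.$$
Lemma IV.2, (8) and (9) give the claimed bound as $\rho'\downarrow\rho$.

*Average Universality:* Let $|S|=\lambda2^m$, where now $\lambda\ge1$ is arbitrary. Split the pairs $x\ne x'$ of $S$ into those at distance at most $\eta n$, those at distance in $(\eta n,w_\star)$, and the rest. The two lemmas give, for $\gamma\in\{0,1\}$,
$$2^{-m}\sum_{x\ne x'}\theta^{\gamma|x+x'|}\,r(|x+x'|)\le\lambda L+\lambda^2\Big(2^{-\zeta n+o(n)}+\theta^{\gamma w_\star}(1+\theta^{w_\star})^m\Big).\tag{11}$$
By (10) with $j=2$, the left side for $\gamma=0$ bounds the sum in Def. 1. For $\lambda=1$ that sum is therefore at most $1+n^{1-c/c_1+o(1)}$, which gives the stated $\epsilon$.

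*Lower bound on $T_1$:* Let $c<c_1$, and let $S$ be any $2^m$ points of the sphere $S_0$. Consider the statistic $Y=\sum_i\rho^{|a_i|}(-1)^{b_i}$. It has mean zero and variance
$$V=m\big(1-p(1-\rho^2)\big)^n=n^{1-c/c_1+o(1)}.$$
Conditioning on $h(x)=0$ for some fixed $x\in S$ sets $b=Ax$ and leaves the law of $A$ unchanged. The summands remain independent, so the variance is at most $V$, while the mean becomes
$$\mu=m\big(1-p(1-\rho)\big)^{n-w_0}\big(1-p(1+\rho)\big)^{w_0}=n^{1-c/c_1+o(1)}.$$
By Chebyshev's inequality,
$$\mathbb P\big(S\cap h^{-1}(0)\ne\emptyset\big)\le\mathbb P(Y\ge\mu/2)+\sum_{x\in S}2^{-m}\,\mathbb P\big(Y<\mu/2\mid h(x)=0\big)\le\frac{8V}{\mu^2}\to0 .$$
Under dense hashing the intersection has mean size $1$ and second moment at most $2$, so it is nonempty with probability at least $1/2$. This proves Theorem 2. □

**Remark IV.1.** The upper bound in (a) uses only that the uniform law on $S$ has no atom above $2^{-m-\ell}$. It therefore applies to weighted models. If no configuration carries more than a fraction $2^{-m-\ell}$ of the total weight $Z$, then with high probability every bucket has weight $(1\pm o(1))Z/2^m$.

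## V. Optimal Degree and Optimal Entropy Loss

The threshold $c_2$ is affected by fluctuations in the row weights. These are removed in the *almost right-regular* ensemble of [3, App. C], where each row is a sum of $d$ independent uniformly random unit vectors. That ensemble turns out to be optimal.

**Theorem 3.** *Let $c_3=1/\ln(1/\rho)$ and $\ell=n/(\ln n)^{1/5}$. If $c>c_3$, the almost right-regular ensemble with $d=\lceil c\ln n\rceil$ has $D_\ell\le n^{1-c/c_3+o(1)}$. If $c<c_3$, then $D_\ell\to1$ for every linear family whose matrices have average row weight at most $c\ln n$.*

*Proof.* See Appendix B. □

A satisfiability oracle only tests whether a bucket is empty, so lower bounds on bucket sizes are of particular interest. For these, making $O(\log n)$ columns dense reduces the entropy loss to $\log_2m+O(1)$.

**Theorem 4.** *Let $p=c\ln n/n$ with $c>c_1$. Independently for each column of $A$, make the column uniform with probability $2p$, and otherwise give it i.i.d. $\mathrm{Bern}(p)$ entries. Each parity then has expected degree at most $2c\ln n$. For every $S$ with $\lambda=|S|/2^m\ge1$,*
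$$\mathbb E\Big[1-\min_yF_S(y)\Big]\le\sqrt{2m/\lambda}+n^{(1-c/c_1)/2+o(1)}.$$
*Conversely, for every linear family there is a set with $\lambda=(1+o(1))m/2$ that leaves some bucket empty with probability $1-o(1)$.*

*Proof.* See Appendix C. □

## Appendix A: Proofs

Both proofs use the function
$$g(s)=H\Big(\frac{1-\sqrt s}2\Big)=1-\frac1{\ln2}\sum_{j\ge1}\frac{s^j}{2j(2j-1)},\qquad0\le s\le1 .$$
It is continuous, concave and strictly decreasing, with $g(0)=1$, $g(1)=0$ and $g(\rho^2)=\alpha$.

### A. Proof of Lemma IV.1

A law with no atom above $2^{-m}$ is a mixture of uniform laws on sets of size $2^m$. We may thus assume that $x$ and $x'$ are uniform on two such sets. Adding $\mathbf 1$ to $x'$ changes the sign of $\langle x,x'\rangle$. Hence it suffices to show that the event $\langle x,x'\rangle>\rho'^2$ has probability below $2^{-2\zeta n}$.

Suppose otherwise, and let $(X,X')$ be the pair conditioned on this event. Then $H(X,X')\ge2m-2\zeta n$, while $H(X),H(X')\le m$. Let $Z_i=(X_{<i},X'_{<i})$. By the chain rule,
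$$2m-2\zeta n\le\sum_iH(X_i,X_i'\mid Z_i)\le\sum_i\big[H(X_i\mid Z_i)+H(X_i'\mid Z_i)\big]\le2m .\tag{12}$$
In particular, $\sum_iI(X_i;X_i'\mid Z_i)\le2\zeta n$.

Let $\mu_i=\mathbb E[(-1)^{X_i}\mid Z_i]$, define $\mu_i'$ likewise, and put $s=\frac1{2n}\sum_i\mathbb E(\mu_i^2+\mu_i'^2)$. The inequalities of Pinsker and Jensen give
$$\rho'^2<\mathbb E\langle X,X'\rangle\le\frac1n\sum_i\Big(\mathbb E\mu_i\mu_i'+\sqrt{2\ln2\cdot I(X_i;X_i'\mid Z_i)}\Big)\le s+2\sqrt\zeta .$$
Also $H(X_i\mid Z_i)=\mathbb E\,g(\mu_i^2)$, so (12) and concavity give $g(s)\ge m/n-\zeta$. For small $\zeta$ we conclude that
$$m/n\le\zeta+g\big(\rho'^2-2\sqrt\zeta\big).$$
As $\zeta\to0$, the right side tends to $g(\rho'^2)<\alpha$. This is a contradiction for a small fixed $\zeta$ and large $n$. □

### B. Proof of Lemma IV.2

Concavity gives $\alpha=g(\rho^2)\ge1-\rho^2=1/c_1$. Hence $\alpha c>1$, and it suffices to show $L\le n^{1-\alpha c+o(1)}$. With $\xi=dw/n$,
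$$r(w)=(e^{-\xi}\cosh\xi)^m\le e^{-m\xi(1-\xi/2)}.$$
Note that $md/n=(\alpha c+o(1))\ln n$ and $\theta^{-1}=1+o(1)$.

*Case I: $w\le n/d^2$.* Here $\xi\le1/d$. Using $\binom nw\le n^w$, the $w$th term of $L$ is at most $(n^{1-\alpha c+o(1)})^w$, uniformly in $w$. These terms sum to at most $n^{1-\alpha c+o(1)}$.

*Case II: $n/d^2<w\le n/d$.* Here $\binom nw\le(ed^2)^w$ and $r(w)\le e^{-mdw/(2n)}$. For large $n$ the $w$th term is at most $2^{-w}$, and these terms sum to at most $2^{1-n/d^2}$.

*Case III: $n/d<w\le\eta n$.* Monotonicity gives $r(w)\le e^{-m/2}$, and $\theta^{-w}\le e^{2d}$. The binomial coefficients sum to at most $2^{H(\eta)n}=2^{\alpha n/2}$. The total is $2^{-\Omega(n)}$. □

## Appendix B: The Optimal Degree

*Upper bound in Theorem 3:* For the almost right-regular ensemble,
$$\omega(v)=\big|1-2|v|/n\big|^d\le e^{-2d\min\{|v|,\,n-|v|\}/n}.$$
Thus $W(t)\le2(1+e^{-2dt/n})^n=2^{o(\ell)}$, as in (6). The vector $A^\top u$ is a sum of exactly $d|u|$ random unit vectors. Theorem 1 and (7) give $D_\ell\le(1+\rho'^d)^m-1+n^{-\omega(1)}$. Letting $\rho'\downarrow\rho$ proves the claim.

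*Lower bound in Theorem 3:* As in [5], we start from a biased product source. Choose $\delta_0\in(\delta,1/2)$ such that $\rho_0=1-2\delta_0$ satisfies $c\ln(1/\rho_0)<1$. Let $\nu=\mathrm{Bern}(\delta_0)^n$ and $E=\{x:\nu(x)\le2^{-m-\ell-1}\}$. Since $H(\delta_0)>\alpha$, Hoeffding's inequality gives $\nu(E)=1-2^{-\Omega(n)}$.

Let $R(y)=\prod_{i=1}^m\big(1+(-1)^{y_i}/\ln n\big)$. Then $0\le R\le2^{o(n)}$ and $\sum_yR(y)=2^m$. For every matrix $A$ in the family,
$$\sum_x\nu(x)R(Ax)=\sum_u\frac{\rho_0^{|A^\top u|}}{(\ln n)^{|u|}}\ge\frac1{\ln n}\sum_i\rho_0^{|a_i|}\ge\frac{m\,\rho_0^{\,c\ln n}}{\ln n}\to\infty,$$
where the last inequality is convexity. Points outside $E$ contribute $o(1)$ to the left side. So for large $n$, every such $A$ has a bucket $y$ with $\nu(\{x\in E:Ax=y\})\ge4/2^m$.

Form $S$ by including each $x\in E$ independently with probability $2^{m+\ell+1}\nu(x)$. Fix $A$. By Chebyshev's inequality, with probability $1-o(1)$ we have $|S|=(1+o(1))2^{m+\ell+1}$ and $F_S(y)\ge4-o(1)$. These estimates are uniform in $A$. Averaging gives a fixed set $S$ of size at least $2^{m+\ell}$ with $\mathbb P(\Delta(S)\ge1)=1-o(1)$. □

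## Appendix C: An Ensemble with a Few Dense Columns

We prove Theorem 4 by adapting the random shift argument of [8] and the exponential potential of [10] to the dense columns.

Fix $\tau>0$. For $N:\mathbb F_2^m\to[0,\infty)$, let $\Psi(N)=\ln\mathbb E_y e^{-\tau N(y)}$ with $y$ uniform. If $v$ is uniform, then $y$ and $y+v$ are independent. Jensen's inequality therefore gives
$$\mathbb E_v\,\Psi\big(N+N'(\cdot+v)\big)\le\Psi(N)+\Psi(N').\tag{13}$$

Condition on the set $I$ of dense columns and on the matrix $A_0$ formed by the other columns. For $z\in\mathbb F_2^I$, let $N_z(y)$ count the points $x\in S$ with $x_I=z$ and $A_0x_{I^c}=y$. If $v_i$, $i\in I$, are the dense columns, then bucket $y$ has size
$$N(y)=\sum_zN_z\Big(y+\sum_{i\in I}z_iv_i\Big).$$
Reveal the $v_i$ one at a time, each time merging the pairs of functions whose indices differ only in coordinate $i$. By (13), the sum of $\Psi$ over the current functions does not increase in expectation.

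We have $\Psi(N_z)\le\mathbb E_y[-\tau N_z(y)+\tau^2N_z(y)^2/2]$, and $\sum_z\mathbb E_yN_z(y)=\lambda$. Removing the conditioning,
$$\mathbb E\,\Psi(N)\le-\tau\lambda+\tau^2Q/2,\qquad Q=\mathbb E\sum_z\mathbb E_yN_z(y)^2 .$$
On the other hand, $\Psi(N)\ge-\tau\min_yN(y)-m\ln2$. Optimizing over $\tau$ gives
$$\lambda-\mathbb E\min_yN(y)\le\sqrt{2\ln2\cdot mQ}.\tag{14}$$

The quantity $2^mQ$ is the expected number of ordered pairs $x,x'\in S$ with $x_I=x_I'$ and $Ax=Ax'$. A pair at distance $w$ has this property with probability $\theta^wr(w)$. Adding the diagonal pairs to (11) with $\gamma=1$ gives
$$Q\le(1+o(1))\lambda+\lambda^2n^{-c/c_1+o(1)}.$$
Substituting into (14) and dividing by $\lambda$ proves the first claim.

For the converse, include each point in $S$ independently with probability $(m/2)2^{m-n}$. Then $\lambda=(1+o(1))m/2$ with high probability. A matrix of rank below $m$ always leaves a bucket empty. For a matrix of rank $m$, the $2^m$ buckets are empty independently, each with probability $(1-o(1))e^{-m/2}$. Since $2^me^{-m/2}\to\infty$, some bucket is empty with probability $1-o(1)$. Averaging over the family yields a fixed set $S$ as claimed. □
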